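# The Memory Cost of Estimating Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the loss of the best linear predictor, to accuracy $\epsilon$, in one pass over $d$-dimensional Gaussian examples with unknown covariance. Kong and Valiant showed that this takes $o(d)$ samples, fewer than are needed to find a good predictor. We ask whether memory can be saved as well, and determine by how much. With $O(d)$ samples, the optimal memory is $d^{1-\Theta(1/(\sqrt\kappa\log(1/\epsilon)))}$ bits at condition number $\kappa$, and $d^{1-\Theta(\sqrt\epsilon)}$ bits when the condition number is unrestricted. With known covariance, $O(\log d)$ bits suffice. Our estimator is sublinear in samples and memory at once. Our lower bound is unconditional and holds up to $o(d\log d)$ samples, which is more than learning requires.

## 1 Introduction

The cost of a statistical task is usually measured in samples. By this measure, deciding whether a linear model will fit is cheaper than fitting it. The optimal loss can be estimated from $O(\sqrt d)$ examples when the feature covariance is known [Dicker, 2014], and from $o(d)$ examples when it is not [Kong and Valiant, 2018]. Finding a good predictor takes $\Omega(d)$.

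One might expect a much larger saving in memory. A predictor takes $\Omega(d)$ bits to write down, whereas its loss is a single number. For Shannon entropy, another scalar that can be estimated before the distribution can be learned, logarithmic memory is indeed compatible with sublinear sample size [Lyu and Huang, 2026].

We therefore study the following question: *how much memory does it take to estimate the optimal loss, using no more samples than learning would?* We show that the answer depends on whether the covariance is known. If it is, logarithmic memory suffices. If it is not, the memory exponent tends to $1$ as $\epsilon\to0$, and we determine the rate.

Our contributions are:

1. **A sublinear estimator (§4.2).** We give a one-pass estimator whose samples and memory are both $d^{1-\Omega(1/\Lambda)}$. Here $\Lambda=\sqrt\kappa\log(1/\epsilon)$ at condition number $\kappa$, and $\Lambda=\epsilon^{-1/2}$ in general.
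2. **A matching lower bound (§4.4).** Our main result is that every one-pass estimator with $o(d\log d)$ samples needs $d^{1-O(1/\Lambda)}$ bits. This holds for well-specified Gaussian models and unlimited computation.

## 2 Related Work

**Estimating learnability.** Dicker [2014] and Verzelen and Gassiat [2018] study estimation of the noise level and explained variance in high dimension. The closest work to ours is Kong and Valiant [2018]. For unknown covariance they obtain sample complexity $d^{1-\Theta(1/\log(1/\epsilon))}$ at bounded condition number, and $d^{1-\Theta(\sqrt\epsilon)}$ in general. Our estimator uses their reduction to the moments $\beta^\top\Sigma^r\beta$. These works do not restrict memory, and to our knowledge no polynomial memory lower bound was known for this problem.

**Memory–sample tradeoffs.** Steinhardt et al. [2016] and Raz [2016] study how memory limits learning, and Crouch et al. [2016] study how it limits the estimation of scalar statistics. Sharan et al. [2019] give lower bounds for finding a regression vector. Dagan and Shamir [2018] give lower bounds for detecting a correlated pair of coordinates. A recent preprint [arXiv:2612.42591] proves nearly quadratic memory bounds for detecting a hidden non-Gaussian direction, also when samples arrive in batches. Our data are exactly Gaussian, and our target is one number determined by second moments.

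**Spectral sums in streams.** For worst-case streams, nearly linear space bounds follow from cycle-type instances [Verbin and Yu, 2011; Li and Woodruff, 2016]. Our instance is also a cycle. Their reductions give different parts of the instance to different players, whereas every i.i.d. example carries information about all of ours. Chaining independent sketches along a matrix product is a known device [Braverman et al., 2018].

**Proof techniques.** Lemma B.2 combines a weak-coupling argument in the style of Otto and Reznikoff [2007] with the duality between norm and entropy inequalities [Carlen and Cordero-Erausquin, 2009]. Lemma B.3 is related in purpose to the sampling theorem of Klartag and Regev [2011]. Its use of high moments resembles extractor arguments [Garg et al., 2018].

## 3 Problem Formulation

Examples $(x,y)$ are i.i.d., with $x\sim N(0,\Sigma)$ in $\mathbb R^d$ and $y=\langle\beta,x\rangle+{}$independent centered Gaussian noise. All parameters are unknown, $\Sigma\preceq I$, and $\mathbb Ey^2\le1$. The target is
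$$R=\min_{\beta'}\mathbb E(y-\langle\beta',x\rangle)^2=\mathbb Ey^2-\beta^\top\Sigma\beta .$$
We consider two classes, each with a parameter $\Lambda$. Logarithms are natural.

- **Bounded condition number:** $\Sigma\succeq I/\kappa$, with $\kappa\ge2$ and $\epsilon\le1/\kappa$. Set $\Lambda=\sqrt\kappa\log(1/\epsilon)$.
- **General covariance:** $\|\beta\|\le1$, with $\epsilon\le1/2$. Set $\Lambda=\epsilon^{-1/2}$.

An $s$-bit algorithm reads $n$ examples once and keeps one of $2^s$ states between them. Its updates may be randomized, time-dependent and computationally unbounded. It is *$\epsilon$-accurate* if, on every distribution in the class, its final state gives $\hat R$ with $|\hat R-R|\le\epsilon$ with probability at least $2/3$.

We fix $\kappa,\epsilon$ and let $d\to\infty$. Multiplicative constants may depend on $\kappa$ and $\epsilon$, while constants hidden in exponents are absolute. The *memory exponent* $a^*$ is the infimum of $a\ge0$ for which some $\epsilon$-accurate algorithm uses $O(d)$ samples and $O(d^a)$ bits.

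## 4 Estimating Learnability with Bounded Memory

### 4.1 Reduction to Moments

Let $\gamma=\mathbb E[yx]=\Sigma\beta$, so $\|\gamma\|\le1$, and let $\mu_r=\gamma^\top\Sigma^{r-1}\gamma$. For any polynomial $\phi(\lambda)=1-\sum_{r=1}^Ka_r\lambda^r$,
$$\beta^\top\Sigma\beta-\sum_{r=1}^Ka_r\mu_r=\beta^\top\Sigma\phi(\Sigma)\beta. \tag{1}$$

**Case 1: Bounded condition number.** The rescaled Chebyshev polynomial satisfies $|\phi|\le2e^{-2K/\sqrt\kappa}$ on $[1/\kappa,1]$. Take $K=\lceil\frac12\sqrt\kappa\log(8/\epsilon)\rceil$.

**Case 2: General covariance.** Define $\phi$ by
$$\lambda\phi(\lambda)=\frac{1-\cos((K+1)\arccos(1-2\lambda))}{2(K+1)^2}.$$
Then $|\lambda\phi(\lambda)|\le(K+1)^{-2}$ on $[0,1]$. Take $K=\lceil2/\sqrt\epsilon\rceil$.

In either case $K\le4\Lambda$, and (1) is at most $\epsilon/4$ in absolute value.

### 4.2 The Sketched Estimator

Fix a batch size $b$ and a sketch size $m$, both in $[1,d]$. Compute empirical versions $\hat\gamma,\hat\Sigma_1,\dots,\hat\Sigma_{r-1},\hat\gamma'$ from $r+1$ consecutive batches. Let $\Pi_i=S_i^\top S_i/m$, where the rows of the matrices $S_i\in\{\pm1\}^{m\times d}$ are independent and each has four-wise independent uniform entries. Define
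$$\hat\mu_r=\hat\gamma'^{\top}\Pi_r\hat\Sigma_{r-1}\Pi_{r-1}\cdots\hat\Sigma_1\Pi_1\hat\gamma .$$
Appendix A computes this in one pass with $O(m)$ registers.

**Lemma 4.1.** *We have $\mathbb E\hat\mu_r=\mu_r$ and $\operatorname{Var}\hat\mu_r\le\frac2b\big(\frac{25d^2}{bm}\big)^r$.*

*Proof.* Independence gives unbiasedness. Suppose $\|\mathbb Eu\|\le1$ and $\operatorname{Cov}u\preceq\tau I$ with $\tau\ge1/d$. Then $Q=\mathbb Euu^\top$ has trace at most $2d\tau$.

Let $A$ be independent of $u$ and be an average of $k\le d$ independent copies of $aa^\top$, where $a$ is a feature vector or a sketch row. Expanding fourth moments gives
$$\mathbb E[aa^\top Qaa^\top]-(\mathbb EA)Q(\mathbb EA)\preceq2\operatorname{tr}(Q)I.$$
Hence $\|\mathbb EAu\|\le1$ and $\operatorname{Cov}(Au)\preceq(\tau+4d\tau/k)I\preceq(5d/k)\tau I$.

Start from $\operatorname{Cov}\hat\gamma=(\mathbb Ey^2\,\Sigma+\gamma\gamma^\top)/b\preceq(2/b)I$ and apply this to each factor. The final inner product has variance at most $\tau+(2/b)2d\tau\le(5d/b)\tau$. ∎

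**Theorem 4.2 (Upper bound).** *For all $1\le b,m\le d$, there is an $\epsilon$-accurate algorithm with $O(m\log d)$ bits and $O\big(b+(d^2/(bm))^K\big)$ samples. In particular, $O(d^{1-1/(10\Lambda)})$ samples and $O(d^{1-1/(10\Lambda)}\log d)$ bits suffice together.*

*Proof.* We estimate $\mathbb Ey^2-\sum_ra_r\mu_r$ term by term. One copy of $a_r\hat\mu_r$ costs $c_r=(r+1)b$ samples. Let $g_r$ be the bound on its standard deviation from Lemma 4.1. For $y^2$, put $c_0=1$ and $g_0=\sqrt2$.

Following the square-root allocation rule [Giles, 2008; Mohri et al., 2026], average
$$\Big\lceil\frac{16}{\epsilon^2}\,\frac{g_r}{\sqrt{c_r}}\sum_jg_j\sqrt{c_j}\Big\rceil$$
copies of term $r$, one after another. The total variance is at most $\epsilon^2/16$. The number of samples is at most $\sum_rc_r+16\epsilon^{-2}(\sum_rg_r\sqrt{c_r})^2$, which has the stated order. By (1) and Chebyshev's inequality, the error is at most $3\epsilon/4$ with probability at least $3/4$.

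With probability $1-o(1)$, all data entries are at most $d$ in magnitude. Each chain has bounded depth, so stored values and the amplification of rounding errors are then polynomial in $d$. Thus $O(\log d)$ bits per register keep the rounding error below $\epsilon/4$. A sketch row is also specified by $O(\log d)$ bits.

For the last claim, take $b=m=\lceil d^{1-1/(2K+1)}\rceil$ and use $2K+1\le10\Lambda$. ∎

### 4.3 Comparison with Baselines

**Known covariance.** After whitening, $\beta^\top\Sigma\beta=\mu_1$, and Lemma 4.1 gives variance $50d^2/(b^2m)$. So $O(d)$ samples and $O(\log d)$ bits suffice, as do $O(d/\log d)$ samples and $O(\log^3d)$ bits. The memory exponent is $0$.

**Learning.** A predictor with small constant excess risk must identify $\beta$ within a packing of size $2^{\Omega(d)}$, even when $\Sigma=I$. This takes $\Omega(d)$ bits.

### 4.4 Lower Bound

Our main result shows that estimation with unknown covariance lies close to the second baseline.

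**Theorem 4.3 (Lower bound).** *Let $\Lambda\ge600$ and $n=o(d\log d)$. For either class and all large $d$, no algorithm with $n$ samples and at most $d^{1-600/\Lambda}$ bits is $\epsilon$-accurate.*

**Corollary 4.4.** *For either class,*
$$\frac1{10\Lambda}\le1-a^*\le\frac{600}\Lambda .$$

The corollary combines Theorems 4.2 and 4.3. Its right inequality is trivial when $\Lambda<600$.

The proof of Theorem 4.3 is in Appendix C. The features form $\Theta(\Lambda)$ blocks, each with a hidden direction. These directions are correlated around a cycle through the label, and a sign at the far side of the cycle changes $R$ by more than $2\epsilon$.

The difficulty is that the algorithm can learn a great deal about the directions near the label, so neither hypothesis resembles pure noise. We instead show that its information falls by a polynomial factor at each step away from the label. To do so, we split each batch into Gram matrices, which are independent of the hidden directions, and orthonormal frames, which we replace by random ones block by block.

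## 5 Conclusion

We determined the memory needed to estimate learnability from $O(d)$ samples, up to an absolute constant in $1-a^*$. With unknown covariance and high accuracy, computing this one number takes almost as much memory as storing the predictor.

**Future Directions.** We have not determined the sharp constant in Corollary 4.4. Our lower bound also does not cover multiple passes or $d^{1+\Omega(1)}$ samples. Theorem 4.2 shows that $d^{O(\Lambda)}$ samples suffice with logarithmic memory, and the best exponent in that regime is open.

## Appendix A. Algorithm

**Algorithm 1: One copy of $\hat\mu_r$.** Each sum is accumulated over a fresh batch of $b$ examples.

1. Draw $S_1$ and set $u\leftarrow\frac1b\sum_ty_tS_1x_t$.
2. For $i=1,\dots,r-1$, draw $S_{i+1}$, set $u\leftarrow\frac1{bm}\sum_t\langle S_ix_t,u\rangle S_{i+1}x_t$, and discard $S_i$.
3. Return $\frac1{bm}\sum_ty_t\langle S_rx_t,u\rangle$.

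## Appendix B. Auxiliary Lemmas

Let $\omega$ be the uniform law on the unit sphere of $\mathbb R^D$. A *frame* is a matrix $O\in\mathbb R^{b\times D}$, with $b<D$, such that $OO^\top=I$. We write $dO$ for the uniform (Haar) law on frames. We use three standard facts.

**(F1) Donsker–Varadhan.** We have $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^F$. Consequently, if $F$ is sub-Gaussian under $\pi$ with variance proxy $\varsigma^2$, then $(\mathbb E_\mu F-\mathbb E_\pi F)^2\le2\varsigma^2\,\mathrm{KL}(\mu\|\pi)$.

**(F2) Strong log-concavity** [Bobkov and Ledoux, 2000; Saumard and Wellner, 2014]. Let $\pi\propto e^{-V}$ on a convex set, with $\nabla^2V\succeq I/2$. Its marginals and conditionals have the same property. It satisfies $\mathrm{KL}(\nu\|\pi)\le\mathbb E_\nu\|\nabla\log\frac{d\nu}{d\pi}\|^2$, and $\eta$-Lipschitz functions have variance proxy $2\eta^2$.

**(F3) Concentration of frames** [Meckes, 2019, Ch. 5]. If $F$ is a function of independent Haar frames that is $\mathcal L$-Lipschitz in the joint Frobenius norm, then $\mathbb Ee^{F-\mathbb EF}\le e^{C\mathcal L^2/D}$ for an absolute constant $C$.

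### B.1 Tilts of the Sphere

For $z$ in any Euclidean space, let $\psi(z)=\log\int e^{\|z\|\langle e_1,v\rangle}\,\omega(dv)$.

**Lemma B.1.** $\big(\frac1D-\frac{3\|z\|^2}{D^3}\big)I\preceq\nabla^2\psi(z)\preceq\frac1DI$.

*Proof.* The product formula for Bessel functions [Watson, 1944, §15.41] gives $e^{\psi(z)}=\prod_k(1+a_k\|z\|^2)$ with $a_k>0$. The second and fourth moments of a coordinate of $v$ are $1/D$ and $3/(D(D+2))$. Matching Taylor coefficients gives $\sum_ka_k=\frac1{2D}$ and $\sum_ka_k^2=\frac1{2D^2(D+2)}$.

With $x_k=a_k\|z\|^2$, the Hessian has eigenvalues $\sum_k\frac{2a_k}{1+x_k}$ and $\sum_k\frac{2a_k(1-x_k)}{(1+x_k)^2}$. Both $\frac1{1+x}$ and $\frac{1-x}{(1+x)^2}$ lie in $[1-3x,1]$ for $x\ge0$. ∎

### B.2 Information under Weak Coupling

**Lemma B.2.** *Let $(a,t)$ have law $\pi\propto e^{-V}$ on a product of two compact convex sets. Suppose $V$ is smooth, $\nabla^2V\succeq I/2$, and $\|\nabla_a\nabla_tV\|_{\rm op}\le\eta$. Then for every random variable $\mathcal V$,*
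$$I(a;\mathcal V)\le2I(a;\mathcal V\mid t)+4\eta\,I(t;\mathcal V).$$

*Proof.* Take $g(a)\ge0$ with $\mathbb E_\pi g^2=1$. Set $F(t)=\log\mathbb E_\pi[g\mid t]$ and $F_2(t)=\log\mathbb E_\pi[g^2\mid t]$.

Let $\pi^g_{a|t}$ be $\pi_{a|t}$ reweighted by $g$. Then $\nabla F$ is the difference between the means of $\nabla_tV$ under $\pi_{a|t}$ and $\pi^g_{a|t}$. By (F1), (F2) and Jensen's inequality,
$$\|\nabla F\|^2\le4\eta^2\,\mathrm{KL}(\pi^g_{a|t}\|\pi_{a|t})\le4\eta^2(F_2-2F).$$
Let $\nu\propto e^{F/(2\eta)}\pi_t$. Apply (F2), then (F1) with $\mathbb E_\pi e^{F_2}=1$:
$$\mathrm{KL}(\nu\|\pi_t)\le\mathbb E_\nu[F_2-2F]\le\mathrm{KL}(\nu\|\pi_t)-2\mathbb E_\nu F .$$
Thus $\mathbb E_\nu F\le0$, and $\log\mathbb E_\pi e^{F/(2\eta)}=\mathbb E_\nu F/(2\eta)-\mathrm{KL}(\nu\|\pi_t)\le0$.

For any law $\mu$ of $(a,t)$, applying (F1) first to $a$ and then to $t$ now gives
$$\mathbb E_\mu\log g\le\mathbb E_\mu\mathrm{KL}(\mu_{a|t}\|\pi_{a|t})+2\eta\,\mathrm{KL}(\mu_t\|\pi_t).$$
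Let $\mu$ be the law given $\mathcal V$, take $g^2=d\mu_a/d\pi_a$, and average over $\mathcal V$. ∎

### B.3 Short Descriptions of a Frame

The next lemma is where bounded memory enters. Informally, $s$ nats about a frame with $b$ rows reveal only about $s/b$ nats about an unpredictable combination of the rows.

**Lemma B.3.** *For every $C_0$ there are $c,C>0$ such that the following holds for $D\ge C$, $1\le s\le b\le cD$ and $q=cD/b$. Let $f\le e^s$ be a probability density with respect to $dO$, and put*
$$\ell(z,v)=\int f(O)\,e^{\langle z,Ov\rangle-\psi(z)}\,dO,\qquad\Delta(z)=\frac1q\log\int\ell(z,v)^q\,\omega(dv).$$
*Let $\pi$ be a law on $\mathbb R^b$ with $\mathbb E_\pi e^{\langle a,z\rangle}\le e^{C_0D\|a\|^2}$ for all $a$. Then for every law $\mu$,*
$$\mathbb E_\mu\Delta\le C\,\frac sb\big(\mathrm{KL}(\mu\|\pi)+\log D\big).$$

*Proof.* Suppose $\tau>0$ and $\pi(\Delta\ge\tau)\ge e^{-t}$. We show that $\tau\le4st'/b$, where $t'=t+\log D$. This tail bound gives $\mathbb E_\pi e^{b\Delta/(8s)}\le2\sqrt D$, and (F1) then proves the lemma. Since $\Delta\le s$, we may assume $t'\le b$. The constants $c_1,c_2,C_1,C_2,C_3$ below do not depend on $c$, which is chosen last.

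*Level sets.* Let $m=\lceil b/s\rceil$, so $ms\le2b$, and let $h_0=\lceil\log D\rceil$. For $z$ with $\Delta(z)\ge\tau$ and $\mathbf v\sim\omega^m$, set
$$Y=q\sum_{i=1}^m\log\ell(z,v_i)-qm\tau .$$
Then $\mathbb Ee^Y\ge1$ and $Y\le2cD$. The function $\ell(z,\cdot)$ is analytic, has mean $1$, and is nonconstant because $\tau>0$. So $Y$ has no atoms.

Define $y_h$ by $\Pr(Y\ge y_h)=e^{-h}$. Some integer $h\ge h_0$ has $y_h\ge h/2-h_0$, since otherwise
$$\mathbb Ee^Y\le e^{y_{h_0}}+\sum_{h>h_0}e^{1-h+y_h}<1 .$$
Any such $h$ satisfies $h\le5cD\le D$. Therefore one value of $h$ works for all $z$ in a set $\mathcal S$ with $\pi(\mathcal S)\ge e^{-t'}$. For $z\in\mathcal S$, let $A_z=\{Y\ge y_h\}$.

*Lipschitz functions.* For $\theta\in\mathbb R^{mD}$, let $\omega_\theta\propto e^{\langle\theta,\mathbf v\rangle}\omega^m$ and $\Phi_z(\theta)=-\log\omega_\theta(A_z)$. The gradient of $\Phi_z$ is the difference between the means of $\omega_\theta$ and $\omega_\theta(\cdot\mid A_z)$, and $\mathrm{KL}(\omega_\theta(\cdot\mid A_z)\|\omega_\theta)=\Phi_z$.

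By Lemma B.1, unit linear forms have variance proxy $1/D$ under $\omega_\theta$. So (F1) gives $\|\nabla\Phi_z\|^2\le2\Phi_z/D$, and $\min(\Phi_z,2h)$ is $\sqrt{4h/D}$-Lipschitz. For frames $\mathbf O=(O_1,\dots,O_m)$, define
$$F_z(\mathbf O)=h-\min\{\Phi_z(O_1^\top z,\dots,O_m^\top z),\,2h\}.$$
With $\theta=(O_i^\top z)_i$, averaging $\omega_\theta$ over Haar frames gives $\omega^m$. Averaging it over $f^{\otimes m}$ gives the density $\prod_i\ell(z,v_i)$. Hence
$$\mathbb E_{\rm Haar}F_z\le\log(1+e^{-h})\le\frac1D,\qquad\mathbb E_{f^{\otimes m}}e^{F_z}\ge\exp\Big(m\tau+\frac{h/2-h_0}q\Big).\tag{2}$$

*High moments.* For $r\le b/t'$, draw $z_1,\dots,z_r$ independently from $\pi(\cdot\mid\mathcal S)$, and let $\lambda=\|[z_1\cdots z_r]\|_{\rm op}^2/D$. Under $\pi^{\otimes r}$, taking $1/4$-nets of the two unit spheres gives $\mathbb Ee^{c_1\lambda}\le2\cdot9^{b+r}\le e^{6b}$. Conditioning on $\mathcal S$ costs a factor of at most $e^{rt'}$, so $\mathbb Ee^{c_1\lambda}\le e^{7b}$.

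By Cauchy–Schwarz, $\sum_aF_{z_a}$ is $\sqrt{4hr\lambda}$-Lipschitz in $\mathbf O$. So (F3) and (2) give
$$\mathbb E_{\rm Haar}\exp\Big(\sum_aF_{z_a}\Big)\le\exp\big(r/D+C_1hr\lambda/D\big).$$
Put $c_2=c_1/C_1$ and $r=\lfloor\min(b/t',\,c_2D/h)\rfloor$. Then $r\ge1$ once $5c\le c_2$. Since $C_1hr/D\le c_1$, Jensen's inequality bounds the average of the last display over the $z_a$ by $e^{C_2rbh/D}$.

Now use (2), Jensen's inequality and $f^{\otimes m}\le e^{ms}$:
$$\exp\Big(rm\tau+r\,\frac{h/2-h_0}q\Big)\le\mathbb E_{f^{\otimes m}}\Big[\big(\mathbb E_{z\mid\mathcal S}\,e^{F_z}\big)^r\Big]\le e^{ms+C_2rbh/D}.$$
Take logarithms and use $1/r\le2t'/b+2h/(c_2D)$ and $ms\le2b$:
$$m\tau\le\frac{2mst'}b+\frac{h_0}q+\Big(\frac{C_3b}D-\frac1{2q}\Big)h .$$
The last term is nonpositive when $c\le1/(2C_3)$. Since $q\ge1$, $m\ge b/s$ and $h_0\le2t'$, we obtain $\tau\le4st'/b$. ∎

## Appendix C. Lower Bound

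*Proof of Theorem 4.3.* Let $p$ be the largest integer with $10p+5\le\Lambda/6$. Then $p\ge7$ and $p\ge\Lambda/100$. Set
$$\delta=1/p,\qquad H=5p+2,\qquad L=2H+1,\qquad D=\lfloor d/L\rfloor .$$
The memory satisfies $s\le d^{1-6\delta}$. Constants $c,C$ may now depend on $\kappa$ and $\epsilon$. The argument has six steps.

**Step 1: The hard instance.** Fix a sign $\sigma$, and draw hidden directions $v_1,\dots,v_L\sim\omega$ independently. Put $\rho^2=(\kappa-1)/4$.

To generate an example, draw independent standard Gaussians $w_0,\dots,w_{L-1}$ and write $w_L=w_0$. Define
$$u_j=\rho(w_j-w_{j-1})\quad(j\ne H+1),\qquad u_{H+1}=\rho(w_{H+1}-\sigma w_H).$$
The label is $y=w_0$. Feature block $j$ is $u_jv_j+N(0,I_D)$, and leftover coordinates are independent standard Gaussians. Given $v$, this is a Gaussian linear model whose feature covariance has spectrum in $[1,\kappa]$. Dividing $x$ by $\sqrt\kappa$ puts it in the first class.

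Write $u=Aw$. The optimal loss is $R_\sigma=\operatorname{Var}(w_0\mid x)=[(I+A^\top A)^{-1}]_{00}$. On the infinite path, the corresponding inverse has entries $\alpha^{|i-j|}/\sqrt\kappa$, where $\alpha=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Summing over windings of the cycle gives
$$R_\sigma=\frac1{\sqrt\kappa}\sum_{k\in\mathbb Z}(\sigma\alpha^L)^{|k|}=\frac1{\sqrt\kappa}\,\frac{1+\sigma\alpha^L}{1-\sigma\alpha^L},\qquad R_+-R_-\ge\frac{4\alpha^L}{\sqrt\kappa}.$$
For $\kappa\ge2$ we have $\alpha\ge e^{-3/\sqrt\kappa}$. So $\alpha^L\ge\sqrt\epsilon$, and the gap is at least $4\epsilon$.

For the second class, use $\kappa=L^2$, so that $\alpha^L\in[1/9,e^{-2}]$. After rescaling $x$,
$$\|\beta\|^2=\kappa\|A(I+A^\top A)^{-1}e_0\|^2\le\kappa R_\sigma\le2L.$$
Dividing $y$ by $\sqrt{2L}$ gives $\|\beta\|\le1$ and a gap of at least $2/(9L^2)\ge8\epsilon$.

An $\epsilon$-accurate algorithm therefore identifies $\sigma$ with probability at least $2/3$. We show that the laws of its final state under the two signs are within $o(1)$ in total variation. The known rescalings play no further role.

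**Step 2: Gram matrices and frames.** Split the stream into $N=\lceil n/b\rceil$ batches of size $b=\lceil D^{1-2\delta}\rceil$. We restrict memory only between batches. Note that $Nb/D=o(\log D)$.

After each batch, replace the state by a uniformly random one with probability $1/D$. This costs $N/D=o(1)$ in total variation. Every transition now has probability at least $e^{-\bar s}$, where $\bar s=s\log2+\log D\le CD^{1-6\delta}$.

Within a batch, $w_j$ and $u_j$ are vectors in $\mathbb R^b$, and block $j$ is $X_j=u_jv_j^\top+Z_j$ with $Z_j$ standard Gaussian. Write
$$X_j=G_j^{1/2}O_j,\qquad G_j=X_jX_j^\top,\qquad z_j=G_j^{1/2}u_j .$$
Under pure noise, $G_j$ is Wishart and $O_j$ is an independent Haar frame. The likelihood ratio of $X_j$ to pure noise is $\exp(\langle z_j,O_jv_j\rangle-\|u_j\|^2/2)$. Hence, given $(w,v)$, the blocks are independent and:

- $G_j$ has density $e^{\varphi_j(u_j)}$ relative to the Wishart law, where $\varphi_j(u)=\psi(G_j^{1/2}u)-\|u\|^2/2$.
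- Given $G_j$, the frame $O_j$ has density $e^{\langle z_j,Ov_j\rangle-\psi(z_j)}$ relative to $dO$.

In particular, **$(w,G)$ is independent of $v$**.

Condition each $w_j$ on $\|w_j\|^2\le2b$. With probability at least $1-2e^{-b/2}$, all singular values of $Z_j$ lie in $\sqrt D\pm2\sqrt b$ [Davidson and Szarek, 2001]. So with that probability $G_j$ is *good*, meaning $\|G_j/D-I\|_{\rm op}\le C\sqrt{b/D}$. In Steps 3–5 we also condition $(w,G)$ on all $G_j$ being good. These changes cost $CNe^{-cb}$ in total variation and preserve independence from $v$.

For good $G_j$ and $\|u\|^2\le8\rho^2b$, Lemma B.1 gives $\|\nabla^2\varphi_j(u)\|_{\rm op}\le CD^{-\delta}$. Given any subcollection of good Gram matrices, the posterior of $w$ is its prior reweighted by $\exp\sum_j\varphi_j(u_j)$, summed over that subcollection. For large $D$ it has three properties.

- **(P1)** It is symmetric under $w\mapsto-w$ and is Markov on the cycle.
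- **(P2)** Its potential has Hessian within $\eta=CD^{-\delta}\le1/2$ of the identity, on a product of balls.
- **(P3)** Its density relative to the product prior is at most $e^b$, because $|\varphi_j|\le CD^{-\delta}b$. Thus disjoint groups of the $w_j$ have mutual information at most $b$.

**Step 3: Hybrid processes.** The *depth* of block $j$ is $\min(j,L+1-j)$. For $1\le i\le H$, let
$$W_i=(w_i,\dots,w_{L-i}),\qquad\partial_i=(w_{i-1},w_{L-i+1}).$$
The blocks that involve $W_i$ are exactly those of depth at least $i$. For $i\ge2$, their vectors $u_j$ are functions of $W_{i-1}$.

Order the blocks by nondecreasing depth. Write $\prec$ for this order and $j^+$ for the successor of $j$. In batch $k$, let $S$ and $M$ be the incoming and outgoing states. Define two conditional laws of $M$:

- $P_j$ is its true law given $(S,v,w,G,O_{\prec j})$.
- $Q_j$ is its law given $(S,w_0,G,O_{\prec j})$ when the frames $O_{\succeq j}$ are replaced by independent Haar frames.

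All expectations and mutual informations below refer to the process without replacement. Set
$$e_{j,k}=\mathbb E\,\mathrm{KL}(P_j\|Q_j)\le\bar s,\qquad E_{j,k}=\sum_{k'\le k}e_{j,k'},\qquad T_i=\sum_{\operatorname{depth}(j)\ge i}E_{j,N}.$$
Past the last block no frame is replaced, so there $e_{j^+,k}=0$.

*Hybrid $j$* makes the replacement in every batch. It depends on $v$ only through $v_{\prec j}$. By the chain rule and convexity of KL, the state $S_k$ after $k$ batches satisfies
$$\mathbb E_v\,\mathrm{KL}\big(\text{law of }S_k\text{ given }v\ \big\|\ \text{its law in hybrid }j\big)\le E_{j,k}.\tag{3}$$

Finally, define the *view* $\mathcal V_{j,k}=(S,M,w_0,G,O_{\prec j})$ and
$$B_i=\max\{I(W_i;\mathcal V_{j,k}\mid G):\ k\le N,\ \operatorname{depth}(j)>i\}.$$
The next two steps bound $T_i$ and $B_i$ in terms of $B_{i-1}$.

**Step 4: Bounding $T_i$.** Fix $i\ge2$ and a block $j$ of depth at least $i$. Define
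$$f(O)=\frac{Q_{j^+}(M\mid O_j=O)}{Q_j(M)}.$$
This is a probability density with respect to $dO$. It is at most $e^{\bar s}$ and is determined by $\mathcal V_{j,k}$.

By (P1), (P2) and (F2), the law of $z_j$ given $G$ satisfies the hypothesis on $\pi$ in Lemma B.3. Let $\ell$, $\Delta$ and $q=cD/b$ be as in that lemma.

Let $\tilde Q_j$ be the average of $Q_{j^+}$ over the true conditional law of $O_j$. The same average of $P_{j^+}$ is $P_j$, so convexity gives $\mathbb E\,\mathrm{KL}(P_j\|\tilde Q_j)\le e_{j^+,k}$. Also $\tilde Q_j(M)/Q_j(M)=\ell(z_j,v_j)$. Therefore
$$e_{j,k}\le e_{j^+,k}+\mathbb E\log\ell(z_j,v_j).$$
Apply (F1) to $v_j$, conditionally on $(\mathcal V_{j,k},w)$:
$$\mathbb E\log\ell(z_j,v_j)\le\frac1qI(v_j;\mathcal V_{j,k},w)+\mathbb E\Delta(z_j).$$

We bound the two terms separately. Since the hidden directions are independent,
$$I(v_j;\mathcal V_{j,k},w)\le I(v_{\succeq j};\mathcal V_{j,k},w\mid v_{\prec j})\le E_{j,k}.$$
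For the last inequality, use hybrid $j$ as the reference law. The state $S$ contributes at most $E_{j,k-1}$ by (3). The variables $(w,G,O_{\prec j})$ contribute zero, and $M$ contributes $e_{j,k}$.

For the second term, apply Lemma B.3 with $\mu$ the law of $z_j$ given the view. Given $G$, the vector $z_j$ is a function of $W_{i-1}$, so the average of $\mathrm{KL}(\mu\|\pi)$ is at most $B_{i-1}$. Thus
$$e_{j,k}\le e_{j^+,k}+\frac{E_{j,k}}q+C\,\frac{\bar s}b(B_{i-1}+\log D).$$

Unroll this over the blocks and sum over those of depth at least $i$. The partial sums $t_k=\sum_{\operatorname{depth}(j)\ge i}E_{j,k}$ satisfy
$$t_k-t_{k-1}\le\frac{L^2}q\,t_k+C\,\frac{\bar s}b(B_{i-1}+\log D).$$
Here $L^2/q\le1/2$, $N/q=o(\log D)$, and $N\bar s/b\le CD^{-2\delta}\log D$. Iterating over $k$ gives, for large $D$,
$$T_i\le Ce^{2L^2N/q}\,\frac{N\bar s}b\,(B_{i-1}+\log D)\le D^{-\delta}(B_{i-1}+\log D).\tag{4}$$

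**Step 5: Bounding $B_i$.** Fix $i\ge1$ and a block $j$ of depth greater than $i$. We claim that
$$I(W_i;\mathcal V_{j,k}\mid G,\partial_i)\le2T_i.\tag{5}$$
Let $j_0$ be the first block of depth $i$. Let $U$ consist of $v_{\prec j_0}$, $O_{\prec j_0}$ and the latent vectors outside $W_i$. By (P1), $U$ is independent of $W_i$ given $(G,\partial_i)$. So the left side of (5) is at most $I(W_i;\mathcal V_{j,k}\mid G,U)$.

We bound this by the KL divergence to a reference law that does not depend on $W_i$. Generate the rest of the view in three stages.

1. Draw the frames $O_{j'}$ with $j_0\preceq j'\prec j$ from the Haar law. This is their true conditional law, because their hidden directions are independent and uniform given $(w,G,U)$. They contribute zero.
2. Draw $S$ from hybrid $j_0$. Since $S$ is independent of the current batch given $v$, convexity and (3) bound its contribution by $E_{j_0,k-1}$.
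3. Draw $M$ from $Q_j$. By convexity it contributes at most $e_{j,k}$.

This proves (5).

For $i=1$, (5) and (P3) give $B_1\le b+2LN\bar s\le CD$. For $i\ge2$, apply Lemma B.2 conditionally on $G$, with $a=W_i$ and $t=\partial_i$. Its hypotheses follow from (P1), (P2) and (F2): integrating out the other latent vectors adds to the potential only a function of $\partial_i$. Since $\partial_i$ is part of $W_{i-1}$,
$$B_i\le4T_i+4\eta B_{i-1}\le CD^{-\delta}(B_{i-1}+\log D).$$
Iterate this and substitute in (4). At depth $i^*=2p+1$,
$$T_{i^*}\le CD^{1-2p\delta}+CD^{-\delta}\log D=o(1).$$
By (3) and Pinsker's inequality, replacing all frames of depth at least $i^*$ by Haar frames changes the law of the final state by $o(1)$. This holds under either sign.

**Step 6: Removing the sign.** It remains to compare the two signs after this replacement. Undo the conditioning on good Gram matrices, at cost $o(1)$, and keep the truncation of $w$.

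Let $G'$ be the Gram matrices of depth greater than $i^*$, excluding the middle matrix $G_{H+1}$. Given $v$, the batches are independent. Each can be generated from $(\partial_{i^*+1},G',G_{H+1})$ by a rule that does not involve $\sigma$. It is therefore enough to compare the two laws of this triple.

The law of $(w,G')$ does not depend on $\sigma$. Fix a good value of $G'$. By (P3), $I(W_{i^*+1};\partial_{i^*+1})\le b$. For $i\ge i^*+2$, the Markov property gives $I(W_i;\partial_{i^*+1}\mid\partial_i)=0$. Lemma B.2 then gives
$$I(W_i;\partial_{i^*+1})\le4\eta\,I(W_{i-1};\partial_{i^*+1}).$$
Since $H-i^*-1=3p$, we obtain $I(W_H;\partial_{i^*+1})\le b(4\eta)^{3p}\le CD^{-2}$. So, up to total variation $C/D$, we may draw $W_H=(w_H,w_{H+1})$ independently of $\partial_{i^*+1}$ given $G'$.

Each $\varphi_j$ is even, and no matrix in $G'$ links $(w_{i^*},\dots,w_H)$ to the other latent vectors. Negating this group therefore preserves the posterior given $G'$. Hence $w_{H+1}-\sigma w_H$ has the same conditional law for both signs, and so does $G_{H+1}$.

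The two laws of one batch thus differ by at most $C/D$, and those of the whole stream by $CN/D=o(1)$. Together with Step 5, the laws of the final state under $\sigma=+1$ and $\sigma=-1$ differ by $o(1)$ in total variation. By Step 1, an $\epsilon$-accurate algorithm would make them differ by at least $1/3$. ∎
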